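\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\hgt}{\mathsf{ht}}

\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\title{Stable parallel merging of integers in $O(\log\log^* s)$ time\\
with concurrent writes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that two ordered sequences with a total of $N$ integers
from $\{0,\ldots,s-1\}$ can be merged stably and deterministically in
$O(N/p+\log\log^* s)$ steps by $p$ processors of a Common CRCW PRAM. The
previous bound, which Berkman and Vishkin obtained on the CREW PRAM, is
$O(N/p+\log\log\log s)$. Like theirs, the algorithm uses
$O(Ns^\varepsilon)$ memory for any fixed $\varepsilon>0$. For $N<\log s$
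it also needs $O(1)$ precomputed words that depend only on $s$.

As a function of $s$ alone, the bound is optimal. For sequences of length
$n$ with $\log^* n\leq\frac12\log^* s$, deterministic merging on $n$
processors takes $\Theta(\min\{\log\log n,\log\log^* s\})$ steps, even
with Priority writes and arbitrary instructions. The lower bound does not
cover key ranges polynomial in $n$.
\end{abstract}

\section{Introduction}

The usual way to merge two ordered sequences in parallel is to select
evenly spaced \emph{distinguished elements} and to find the rank of each
in the other sequence. Tr\"aff~\cite{Traff12} showed that these
\emph{cross ranks} let every processor identify an independent subproblem
in constant time. With binary search, $N$ elements are then merged stably
in $O(N/p+\log N)$ steps on $p$ processors. The additive term is the cost
of the cross ranks, and the question addressed here is how small it can
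be made. For comparison algorithms the answer is $\Theta(\log\log N)$, by
results of Valiant~\cite{Valiant75}, Kruskal~\cite{Kruskal83}, and Borodin
and Hopcroft~\cite{BH85}.

Keys that are integers smaller than $s$ allow more than comparisons.
Berkman and Vishkin~\cite{BVmerge} merge such keys in $O(\log\log\log s)$
steps with linear work and $O(Ns^\varepsilon)$ memory on a CREW PRAM. For
the special case $s\leq N$ they achieve $O(\alpha(N))$ steps, where
$\alpha$ is the inverse Ackermann function. Small integers on the EREW
PRAM are treated in~\cite{HK97}. We know of no improvement of the triply
logarithmic bound, even with concurrent writes and $s=N^2$. Finding the
minimum also takes doubly logarithmic time by deterministic comparisons
and triply logarithmic time on integers, and there the latter bound is
optimal as a function of $s$ on the CRCW PRAM~\cite{BMR98}.

Merging turns out to be much easier. On a Common CRCW PRAM,
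$O(\log\log^* s)$ steps, linear work and $O(Ns^\varepsilon)$ memory
suffice (Theorem~\ref{thm:upper}). No deterministic CRCW algorithm with a
linear number of processors has a smaller bound in terms of $s$ alone
(Theorem~\ref{thm:lower}). The hard instances are sequences that are very
short compared to $s$.

The algorithm lets each sequence compute a set of numbers, called
\emph{landmarks}, without looking at the other. Wherever the sequences
interleave densely they have a landmark in common, and a table lookup
splits the problem there. What remains interleaves so sparsely that it
can be merged in constant time. The definition of landmarks draws on the
stepping-up construction of Ramsey theory~\cite{EHR65}, on deterministic
coin tossing~\cite{CV86}, and on the selection of the number with most
trailing zeros in an interval, as in z-fast tries~\cite{BBPV09}. Coin
tossing makes \emph{equal} sequences agree on where to split. Here, two
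sequences with no element in common are made to agree. The lower bound
follows the Ramsey method of~\cite{MW87}, which was applied to merging
over very large ranges in~\cite{SV90}; see also~\cite{BCDM97}. Our part
there is an account of the key range that is precise enough to match the
algorithm.

\section{The merge algorithm}

Let $A$ and $B$ be non-decreasing arrays, indexed from $0$, of $n\geq1$
and $m\geq1$ integers in $[0,s)$, where $s\geq4$. Put $N=n+m$. In a
\emph{stable} merge, equal keys keep their order within each array, and
those from $A$ come first. The number of elements of an array $X$ that
are smaller than $x$ is written $\rank(x,X)$. Logarithms are binary. Let
$\exp^{(0)}(u)=u$ and $\exp^{(h+1)}(u)=2^{\exp^{(h)}(u)}$, and let
$\log^* s$ be the least $h$ with $\exp^{(h)}(1)\geq s$.

The machine is a Common CRCW PRAM, in which processors that write to the
same cell in the same step must write the same value. Words have
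$\Theta(\log(N+s))$ bits. Integer arithmetic, shifts and bitwise
operations take constant time, as does finding the most significant bit
of a word (cf.~\cite{FW93}). Fix $\varepsilon>0$. Three known routines are
used.
\begin{description}
\item[Search.] With $z\geq2$ processors, $z$-ary search ranks a key in an
ordered array of length at most $z^c$ in $O(c)$ steps.
\item[Comparison merge.] Two ordered arrays of length at most $G$ can be
merged in $O(\log\log G)$ steps by $O(G/\log\log G)$
processors~\cite{Kruskal83}.
\item[Chaining.] In an array of length $N$ with some entries marked, the
nearest marked entries on both sides of every position can be found in
$O(\alpha(N))$ steps by $O(N/\alpha(N))$ processors, and in $O(1)$ steps
by $O(N\log^* N)$ processors~\cite{BVstar}; see also~\cite{Ragde93}.
\end{description}

Chaining settles the case $s\leq N$. In an array indexed by $0,\ldots,s$,
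mark each value that occurs in $B$ with the index of its first
occurrence, and mark $s$ with $m$. Chaining gives $\rank(v,B)$ for every
$v$, and likewise $\rank(v,A)$. Now $A[i]$ goes to position
$i+\rank(A[i],B)$ and $B[j]$ to position $j+\rank(B[j]+1,A)$. The time is
$O(N/p+\alpha(s))$, and $\alpha(s)=O(\log\log^* s)$.

From now on let $N\leq s$. Replace $A[i]$ by $N\cdot A[i]+i$ and $B[j]$ by
$N\cdot B[j]+n+j$. The new keys are distinct and smaller than $s^2$, and
their order is the stable order of the old keys.

For integers $0\leq x<y$, the \emph{height} $\hgt(x,y)$ is the position,
counted from $0$, of the most significant bit in which they differ. Thus
$\floor{x/2^e}=\floor{y/2^e}$ exactly when $e>\hgt(x,y)$. Define
\[
\lambda(x,y)=\floor{y/2^e}\,2^e\qquad\mbox{for } e=\hgt(x,y).
\]
If $x<y<z$, then $\hgt(x,y)\neq\hgt(y,z)$, since $y$ has a one in the
first of these positions and a zero in the second. The pair $(x,z)$ has
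the same height and the same value of $\lambda$ as the higher of the
pairs $(x,y)$ and $(y,z)$.

The \emph{landmark} $\lambda$ is extended recursively to tuples
$x_0<\cdots<x_d$ with $d\geq2$. With $\delta_i=\hgt(x_{i-1},x_i)$, let
\[
\lambda(x_0,\ldots,x_d)=
\begin{cases}
(\floor{x_0/2^e}+1)\,2^e &
\mbox{if $\delta_1<\cdots<\delta_d$ and $e=\lambda(\delta_1,\ldots,\delta_d)$,}\\
\floor{x_d/2^e}\,2^e &
\mbox{if $\delta_1>\cdots>\delta_d$ and $e=\lambda(\delta_d,\ldots,\delta_1)$.}
\end{cases}
\]
The tuple has no landmark if its heights are not monotone or if $e$ is
undefined. Every landmark satisfies
\begin{equation}
\label{eq:inside}
x_0<\lambda(x_0,\ldots,x_d)\leq x_d.
\end{equation}
This is clear for $d=1$. For $d\geq2$, induction gives
$e\leq\max_i\delta_i=\hgt(x_0,x_d)$. Hence $(x_0,x_d]$ contains a multiple
of $2^e$, and the landmark is the first or the last such multiple.

The two \emph{halves} of a sequence of even length are its subsequences
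of even-numbered and odd-numbered terms. Figure~\ref{fig:landmark} shows
a sequence whose halves have the same landmark. The algorithm rests on
the fact that every sufficiently long sequence contains such a stretch.

\begin{figure}
\centering
\begin{tabular}{r|cccccc|c|c|c}
 & \multicolumn{6}{c|}{keys} & heights & $e$ & landmark\\
\hline
$A$ & 0 & & 3 & & 37 & & $1,5$ & 4 & 16\\
$B$ & & 1 & & 6 & & 70 & $2,6$ & 4 & 16\\
\end{tabular}
\caption{Two interleaved triples. Pairs from $A$ have landmarks $2$ and
$32$, and pairs from $B$ have landmarks $4$ and $64$, so no pairs agree.
The heights again interleave, and $\lambda(1,5)=\lambda(2,6)=4$. Both
triples therefore select $16$.}
\label{fig:landmark}
\end{figure}

\begin{observation}
\label{obs:landmark}
Let $h\geq0$ and $u\geq1$ be integers. Every strictly increasing sequence
of at least $2^h(u+3)-2$ integers in $[0,\exp^{(h)}(u))$ contains, for
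some $1\leq d\leq h$, a window of $2d+2$ consecutive terms whose halves
have the same (defined) landmark.
\end{observation}

The proof is by induction on $h$. For $h=0$ there is no such sequence.
Let $h\geq1$, let $c_0<c_1<\cdots$ be the sequence, and put
$\eta_j=\hgt(c_{j-1},c_j)$. These heights lie in $[0,\exp^{(h-1)}(u))$,
and neighboring heights differ. If $\eta_{j-1}<\eta_j>\eta_{j+1}$ for some
$j$, then
\[
\lambda(c_{j-2},c_j)=\lambda(c_{j-1},c_j)=\lambda(c_{j-1},c_{j+1}),
\]
which proves the claim with $d=1$.

Otherwise the heights form a decreasing run followed by an increasing
run, and the runs share their smallest term. One of them has at least
$2^{h-1}(u+3)-1$ terms. Delete its smallest term and apply the induction
hypothesis, after reversal if the run decreases. This gives a window
$\eta_j,\ldots,\eta_{j+2d+1}$ with $d\leq h-1$ whose halves, read in
increasing order, have the same landmark $e$.

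Suppose that the run increases. It also contains $\eta_{j-1}$, so
$\hgt(c_{i-2},c_i)=\eta_i$ for all $i$ in the window. The height sequences
of the halves of $c_{j-2},\ldots,c_{j+2d+1}$ are therefore the halves of
the window. Their landmarks are $(\floor{c_{j-2}/2^e}+1)2^e$ and
$(\floor{c_{j-1}/2^e}+1)2^e$. These are equal, since
$e>\eta_j>\eta_{j-1}$ by~(\ref{eq:inside}).

Suppose that the run decreases. It also contains $\eta_{j+2d+2}$, so
$\hgt(c_{i-1},c_{i+1})=\eta_i$ for all $i$ in the window. The halves of
$c_{j-1},\ldots,c_{j+2d+2}$ have the landmarks
$\floor{c_{j+2d+1}/2^e}2^e$ and $\floor{c_{j+2d+2}/2^e}2^e$. These are
equal, since $e>\eta_{j+2d+1}>\eta_{j+2d+2}$. In both cases the new window
has $2(d+1)+2$ terms, and the induction is complete.

\medskip

The arrays need not alternate element by element, so landmarks are taken
at all scales. Fix $h,u\geq1$ with $\exp^{(h)}(u)\geq s^2$. Let $R$ be the
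least power of two with $R\geq2^h(u+3)$, and put
\[
k=(4R)^{32}.
\]
An \emph{$\ell$-block} of an array consists of its elements with indices
in $[ik^\ell,(i+1)k^\ell)$ for some $i$. Its first element is its
\emph{leader}. For every $\ell\geq0$ and every $(\ell+1)$-block of $A$,
form all increasing tuples of between $2$ and $h+1$ leaders of its
$\ell$-blocks. Let $L(A)$ be the set of landmarks of all these tuples,
and define $L(B)$ in the same way.

A \emph{piece} is a contiguous part of the merged sequence in which no
two elements $x,y$ satisfy $x<v\leq y$ for any $v\in L(A)\cap L(B)$. A
\emph{turn} of the piece is a pair $(i,j)$ such that $A[i]$ is immediately
followed by $B[j]$ in the piece.

\begin{observation}
\label{obs:sparse}
A piece with at most $k^\ell$ elements, $\ell\geq1$, has at most
$k^{\ell/16}$ turns.
\end{observation}

Call an $a$-block of $A$ together with a $b$-block of $B$ an
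$(a,b)$-\emph{box}. Let $T(a,b)$ be the largest number of turns of the
piece in any $(a,b)$-box. Different turns share no element, so
$T(0,b)\leq1$ and $T(a,0)\leq1$. For $a,b\geq1$, call turns in an
$(a,b)$-box \emph{independent} if they lie in pairwise different
$(a-1)$-blocks of $A$ and pairwise different $(b-1)$-blocks of $B$.

Suppose that a box has $R$ independent turns $(i_1,j_1),\ldots,(i_R,j_R)$,
listed in increasing order. Let $x_t$ be the leader of the $(a-1)$-block
of $A[i_t]$, and $y_t$ the leader of the $(b-1)$-block of $B[j_t]$. By
independence, $x_{t+1}>A[i_t]$ and $y_{t+1}>B[j_t]$. As $B[j_t]$
immediately follows $A[i_t]$, both $x_{t+1}$ and $y_{t+1}$ exceed
$B[j_t]$, which is at least $\max\{x_t,y_t\}$. Hence
\[
x_2<y_3<x_4<y_5<\cdots
\]
is a sequence of $R-1$ keys in $(A[i_1],B[j_R]]$. By
Observation~\ref{obs:landmark} and~(\ref{eq:inside}), this interval
contains a member of $L(A)\cap L(B)$. That contradicts the definition of
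a piece.

A maximal independent set thus has fewer than $R$ turns. Every turn in
the box shares an $(a-1)$-block or a $(b-1)$-block with one of them, so
\[
T(a,b)\leq R\,T(a-1,b)+R\,T(a,b-1),
\]
and $T(a,b)\leq(2R)^{a+b}$. The piece meets at most two $\ell$-blocks of
each array. It therefore has at most
$4(2R)^{2\ell}\leq(4R)^{2\ell}=k^{\ell/16}$ turns, as claimed.

\medskip

The two observations lead to a \emph{basic algorithm} for $O(Nk^{h+3})$
processors. The excess processors are removed afterwards.

\begin{enumerate}
\item
\label{step:landmarks}
Compute the landmarks in $L(A)$ and $L(B)$, and rank each of them in the
array from which it came.
\item
\label{step:lookup}
Store $\rank(v,B)$ for all $v\in L(B)$ in a dictionary, and look up all
$v\in L(A)$.
\item
\label{step:cut}
Clear an array $D[0,\ldots,N]$, and set $D[0]=0$ and $D[N]=n$. For each
$v$ whose lookup succeeded, set $D[i+j]=i$, where $i=\rank(v,A)$ and
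$j=\rank(v,B)$. Chain the entries that were set.
\item
\label{step:sparse}
Consecutive entries delimit a piece. For each piece, let $\ell\geq1$ be
least such that it has at most $k^\ell$ elements, and put $Z=k^{\ell/8}$.
Rank its $A$-part in its $B$-part, and then conversely, as follows:
\begin{enumerate}
\item
Divide the part into at most $Z^4$ consecutive groups of at most $Z^4$
elements. Rank the first and last element of each group. If the ranks
agree, they apply to the whole group. Otherwise, mark the group.
\item
\label{step:hash}
Write the group numbers as $g=g_1Z^2+g_0$ with $0\leq g_0,g_1<Z^2$. Find
the least $\gamma\in\{0,\ldots,Z-1\}$ for which the marked groups have
distinct \emph{slots} $\gamma g_1+g_0$. Store the number of each marked
group in its slot.
\item
Use $Z^5$ processors for each of the $Z^3$ slots to rank all elements of
the group stored there.
\end{enumerate}
\item
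Write each element to the position given by its index plus its rank in
the other array.
\end{enumerate}

In Step~\ref{step:landmarks}, only levels with $k^\ell<N$ have tuples.
Let $\hat N$ be $N$ rounded up to a power of two. Each array has at most
$\hat N/k^\ell$ blocks of level $\ell+1$. A tuple in such a block is
described by $h+2$ digits in base $k$, one for its length and the others
for its leaders. Give each description a team of $k^{1+\ell/2}$
processors, and let teams with invalid descriptions idle. Level $\ell$
then needs $P_\ell=\hat Nk^{h+3-\ell/2}$ processors. It receives those
numbered from $P_\ell$ to $2P_\ell-1$, so a processor can read its task
from the bits of its number. A team carries out each level of the
recursion for $\lambda$ in constant time, and so finds its landmark in
$O(h)$ steps. By~(\ref{eq:inside}) the landmark has to be ranked only
among the at most $k^{\ell+1}$ elements of the block, which takes the
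team $O(1)$ steps.

The dictionary of Step~\ref{step:lookup} is a trie of constant depth.
Divide keys into $\ceiling{2/\varepsilon}$ digits with $O(s^\varepsilon)$
values each. A prefix of digits defines an interval $I$ of keys. Let
$\rho(I)=\rank(\min I,B)$, and call $I$ \emph{occupied} if it contains an
element of $B$. Occupied intervals of the same depth have different
values of $\rho$. For each child $J$ of an occupied interval $I$, reserve
a cell for $\rho(J)$, addressed by the depth, by $\rho(I)$, and by the
last digit of $J$. This takes $O(Ns^\varepsilon)$ cells.

The cells of occupied intervals are filled depth by depth, each by the
first element of $B$ in the interval. Next, every $v\in L(B)$ walks down
to the first unoccupied interval containing it, if there is one. It
recognizes this interval by inspecting its two neighbors in $B$, and
writes $\rank(v,B)$ to the cell. All writers to the cell of $J$ write
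$\rho(J)$.

A lookup of $v$ walks down the same way. At each interval $J$ it checks
the value read against $B$, and fails unless the value is $\rho(J)$. It
returns this value if $J$ is unoccupied or a single point, and continues
otherwise. A returned value always equals $\rank(v,B)$, and the lookup
succeeds for all $v\in L(B)$. The step takes constant time, and the
cells need no initialization.

In Step~\ref{step:cut}, the pairs $(i,j)$ are non-decreasing in $v$ in
both coordinates. Pairs with equal sums are thus equal, and the
concurrent writes are legal. All members of $L(A)\cap L(B)$ are recorded,
so the resulting parts are pieces. Give each output position $k$
processors and $O(k)$ cells. After chaining, these processors know the
boundaries of their piece in both arrays. By the choice of $\ell$, the
piece has at least $k^\ell=Z^8$ processors.

In Step~\ref{step:sparse}, every marked group contains an element of a
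turn. By Observation~\ref{obs:sparse}, at most $\sqrt Z$ groups are
marked. Two groups get the same slot for at most one $\gamma$, so a
suitable $\gamma$ exists. For each of the $Z^7$ triples $(\gamma,g,g_1')$,
one processor inspects the only group $g'$ with high digit $g_1'$ that
could share a slot with $g$. It rejects $\gamma$ if $g'\neq g$ and both
are marked. The least remaining $\gamma$ is found with $Z^2$ processors.
This is a simple case of compaction by hashing as in~\cite{Ragde93}. Each
search has $Z$ processors and a range of at most $Z^8$ elements, so the
whole step takes constant time.

The basic algorithm is therefore correct, and runs in constant time
apart from chaining and the evaluation of $\lambda$. Now choose $u=1$ and
$h=\log^*(s^2)\leq\log^* s+1$. Then $k=2^{32(h+4)}$, and there are enough
processors for chaining in constant time as well.

The evaluation of $\lambda$ is accelerated by table lookup, a device
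known from coin tossing~\cite{Han89}. After two levels of recursion, all
numbers are smaller than $w=\ceiling{\log\ceiling{2\log s}}$. A team packs
the remaining tuple into $O(h\log w)=o(\log\log s)$ bits in $O(\log h)$
steps, looks up its landmark, and completes the two outer levels. The
table has $(\log s)^{o(1)}$ bits and fits into $O(1)$ words. The basic
algorithm now takes $O(\log h)$ steps.

If $N\geq\log s$, the table can be built during the computation. A full
record of an evaluation, with all heights, case distinctions and
intermediate landmarks, has $O(h^2\log w)=o(\log\log s)$ bits. For every
bit string of this length, $O(h^2)$ processors check in constant time
whether it is a correct record, and if so enter its result in an array.
The number $h$ is found beforehand in the same way, by trying all
candidate tables of $\log^*$ for arguments up to $\ceiling{\log w}$. The
total work is $(\log s)^{o(1)}=O(N)$.

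It remains to make the work linear. Let $G=k^{h+4}=2^{32(h+4)^2}$, so that
$\log\log G=O(\log h)$. If $N\leq G$, use the comparison merge. Otherwise,
distinguish the elements of $A$ and $B$ whose indices are multiples of
$G$, and merge these $O(N/G)$ elements by the basic algorithm. This takes
$O(N/k)$ processors for $O(\log h)$ steps, which is $O(N)$ work. Each
distinguished element now knows its cross rank to within $G$, and $G$
processors find the exact rank in constant time.

As in~\cite{Traff12}, the subproblems can be read off locally. A
distinguished element $x$ obtains the next larger distinguished element
of each array by rounding its two ranks. The subproblem of $x$ starts at
$x$ and stops just before the smaller of these, or at the end if neither
exists. It has at most $G$ elements from each array. The comparison merge
solves all $O(N/G)$ subproblems in $O(\log h)$ steps with $O(N)$ work. In
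every phase the processors are numbered in advance, so $p$ processors can
share their tasks evenly. This establishes the main result.

\begin{theorem}
\label{thm:upper}
For every fixed $\varepsilon>0$, two ordered sequences with a total of $N$
integers in $[0,s)$ can be merged stably and deterministically in
$O(N/p+\log\log^* s)$ steps on a Common CRCW PRAM with $p$ processors and
$O(Ns^\varepsilon)$ words of uninitialized memory. If $N<\log s$, the
algorithm uses $O(1)$ precomputed words that depend only on $s$.
\end{theorem}

\section{The lower bound}

The lower bound holds for a stronger machine. In one step, a processor
reads a cell, performs an arbitrary local computation, and may write to a
cell. Among concurrent writers, the one with the lowest number succeeds.
Memory and word length are unbounded, and the program may depend on $n$,
$s$ and $p$. The two sequences have $n$ keys each, stored one per cell.
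All other cells, including the $2n$ output cells, have initial contents
that are arbitrary but independent of the input.

Consider a deterministic algorithm that merges in $t$ steps on $p\geq n$
processors, and put $q=2^t$. We derive a contradiction from the
assumptions
\begin{equation}
\label{eq:assume}
8^{t+1}\leq\frac{\log n}{\log(2p/n)}
\qquad\mbox{and}\qquad
\log^* s\geq\log^* n+Kq,
\end{equation}
where $K$ is a sufficiently large absolute constant. The first of them
implies $p\leq n^2$.

The \emph{shape} of a processor records where its information came from.
At time $0$ it is the number of the processor. At time $\tau$ it consists
of the shape at time $\tau-1$ and the source of the value read in step
$\tau$. If the cell has been written, the source is the shape that the
last successful writer had when writing. Otherwise, the source is the
name of the key if the cell is an input cell, and a special symbol if it
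is not.

By induction, a shape $\sigma$ mentions a set $V(\sigma)$ of at most $q$
keys, and there are at most $(p+2n+2)^q$ possible shapes. The shape and
the values of the keys in $V(\sigma)$ determine the state of the
processor. In particular, for a shape at time $\tau$, the address written
in step $\tau$ and the address read in step $\tau+1$ are functions of
these values. Extend these functions arbitrarily to all assignments of
values, and regard not writing as writing to a cell that is never read.
Let $F$ consist of all these \emph{address functions} and the $4n$
constant functions that give the input and output addresses. The keys on
which $f\in F$ is defined form the set $V(f)$.

Color each set $\{z_1<\cdots<z_{2q}\}\subseteq[0,s)$ by the truth values of
all equations $f(\varphi)=g(\psi)$. Here $f,g\in F$, and $\varphi$ and
$\psi$ assign values $z_i$, specified by their indices, to $V(f)$ and
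$V(g)$. The number of colors is at most $C=2^{(|F|(2q)^q)^2}$. By the
theorem of Erd\H{o}s and Rado~\cite{ER52}, every $C$-coloring of the
$a$-element subsets of $[0,s)$ is constant on the $a$-element subsets of
some $M$-element set, provided that $\log^* s\geq\log^*(C+M)+K'a$ for an
absolute constant $K'$. Take $a=2q$ and $M=2n+6q^2+2q$. Then
$\log^*(C+M)\leq\log^* n+O(q)$, so~(\ref{eq:assume}) provides such a set.

Remove its $2q$ largest members and call the rest $H$. The removed
members can be used to pad any smaller subset of $H$ to size $2q$.
Therefore:
\begin{quote}
$(*)$ For assignments with values in $H$, whether $f(\varphi)=g(\psi)$
depends only on $f$, $g$, and the relative order, including equalities,
of all values assigned by $\varphi$ and $\psi$.
\end{quote}
In fact, the order between keys of $f$ and keys of $g$ is immaterial.

\begin{observation}
\label{obs:address}
Let $f,g\in F$. Let each of $X$ and $X'$ assign distinct values in $H$ to
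$V(f)\cup V(g)$, and suppose that they order $V(f)$ alike and order $V(g)$
alike. If $f(X)=g(X)$, then $f(X')=g(X')$.
\end{observation}

First let $x\in V(f)\setminus V(g)$. Take two assignments that are ordered
like $X$ and differ only at $x$. By $(*)$, $f=g$ holds on both. Since $g$
does not change, neither does $f$. Apply $(*)$ again, now to the pair
$f,f$. It follows that on assignments that order $V(f)$ like $X$, no
change of $x$ within $H$ that preserves this order affects $f$. The same
holds for $g$ and the keys in $V(g)\setminus V(f)$.

Since $|H|\geq6q^2$, there are assignments $Y$ and $Y'$, ordered like $X$
and $X'$, that agree on $V(f)\cap V(g)$. It suffices to leave $2q$ free
values before, between and after the common keys. Starting from either
assignment, lower the keys of $V(f)$ one at a time, in increasing order,
to the smaller of their values in $Y$ and $Y'$. This preserves the order
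on $V(f)$ and moves no common key. Hence $f(Y)=f(Y')$, and in the same way
$g(Y)=g(Y')$. Now $(*)$ gives $f(Y)=g(Y)$, so $f(Y')=g(Y')$, and then
$f(X')=g(X')$. This proves the observation.

\medskip

Restrict the inputs to distinct keys from $H$. Define a comparison
algorithm that, in round $\tau$, compares all pairs within $V(\sigma)$ for
each of the $p$ shapes $\sigma$ at time $\tau$. By
Observation~\ref{obs:address}, the outcomes of the first $\tau$ rounds
determine which addresses read in step $\tau+1$ coincide with input
addresses or with addresses written earlier. They thus determine the
shapes at time $\tau+1$, and the comparison algorithm is well defined. It
has $t$ rounds of at most $P=pq^2$ comparisons. Its outcomes also
determine the shape of the last writer of each output cell.

This algorithm must compare every key $x$ of $A$ and $y$ of $B$ that are
adjacent in the merged order. Suppose that it does not. Exchanging the
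order of $x$ and $y$ then changes no outcome. The output cell for the
smaller of the two is either never written, or is last written with a
shape that omits one of them, say $y$. Choose values in $H$ with a free
value just below and just above $x$, and move $y$ from one to the other.
The content of the cell stays the same, although $\min\{x,y\}$ changes.

Finally, we apply the adversary argument of Borodin and
Hopcroft~\cite{BH85}, given here with the parameters needed. Let $Q$ be
the power of two with $16\cdot4^tP/n\leq Q<32\cdot4^tP/n$. Then
$Q\leq(2p/n)^{4t+5}$, and~(\ref{eq:assume}) gives $Q^{4^t}\leq n$. The
adversary maintains $\mu$ disjoint \emph{open problems}, each consisting
of $\ell$ consecutive keys of $A$ and $\ell$ consecutive keys of $B$. The
two sides of an open problem have not been compared, and the merged order
is fixed except within open problems. Initially $\ell=Q^{4^t}$ and
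$\mu=\floor{n/\ell}$, so $\mu\ell\geq n/2$. Each round replaces $\ell$ by
$\ell^{1/4}$ and keeps at least a quarter of $\mu\ell$, as follows.

Divide both sides of every open problem into $b=\ell^{3/4}$ equal
segments. For each shift $0\leq\delta<b/2$, pair segment $i$ of $A$ with
segment $i+\delta$ of $B$ for $0\leq i<b/2$. Each shift gives $\mu b/2$
pairs, and a comparison joins the two segments of at most one pair of one
shift. For some shift, at most $2P/b$ pairs are joined by the comparisons
of the round. This is at most $\mu b/4$, because
\[
\mu b^2=\mu\ell\cdot\ell^{1/2}\geq\frac{n}{2\cdot4^t}\,Q\geq8P.
\]
Label segment $i$ of $A$ by $i+\delta$ and segment $j$ of $B$ by $j$, and
order the segments by their labels. The at least $\mu b/4$ pairs that
were not joined become the new open problems. All other ties are broken
arbitrarily. This answers every comparison of the round.

After $t$ rounds an open problem remains. Its first keys from $A$ and $B$
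can be made adjacent and have not been compared. So~(\ref{eq:assume})
cannot hold, and we have the following.

\begin{theorem}
\label{thm:lower}
Let $p\geq n\geq2$ and $\log^* s>\log^* n$. A deterministic Priority CRCW
PRAM with $p$ processors, unbounded memory and arbitrary instructions
needs at least
\[
\min\left\{\frac13\log\frac{\log n}{\log(2p/n)},\;
\log(\log^* s-\log^* n)\right\}-O(1)
\]
steps to merge two ordered sequences of $n$ integers in $[0,s)$, stored
one per cell.
\end{theorem}

For $p=n$ and $\log^* n\leq\frac12\log^* s$, the two theorems and the
comparison merge show that deterministic merging takes
$\Theta(\min\{\log\log n,\log\log^* s\})$ steps. The choice
$n=2^{\log^* s}$ shows that the worst case over all $n$ is
$\Theta(\log\log^* s)$.

\section{Applications and remarks}

Slightly more than $N$ processors give constant time. Let $N\leq s$, fix
$c\geq1$, and write $\log^{(c)}$ for the $c$ times iterated logarithm. Run
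the basic algorithm with $h=c+1$ and $u=\ceiling{\log^{(c+1)}(s^2)}$, for
$s$ large enough that $u\geq1$. Landmarks now take $O(1)$ steps without a
table, and both $k^{h+3}$ and $\log^* N$ are $O(\log^{(c)}s)$. Hence a
Common CRCW PRAM with $O(N\log^{(c)}s)$ processors and
$O(Ns^\varepsilon)$ memory merges stably in $O(1)$ steps.

The algorithm of~\cite{Traff12} synchronizes only once. With a constant
number of synchronizations, its logarithmic term can be almost removed
for integer keys. Let $N\leq s$. In the algorithm of
Theorem~\ref{thm:upper}, let a single processor evaluate each landmark in
$O(h^2)$ operations, and merge each final subproblem sequentially. The
work stays linear, since $h^2\leq k$, and everything else consists of
$O(1)$ PRAM steps. The time is $O(N/p)+2^{O((\log^* s)^2)}$, where the
second term grows more slowly than $\log^{(c)}s$ for every fixed $c$.
Concurrent writes of equal values and $O(Ns^\varepsilon)$ memory are still
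used. The constants, here as in Theorem~\ref{thm:upper}, are far too large
for practical use.

Three questions are left open. Theorem~\ref{thm:lower} gives nothing when
$s$ is polynomial in $n$, and does not address randomized algorithms, so
a faster algorithm is not excluded in either setting. The algorithm uses
concurrent writes, so it does not decide whether the bound
of~\cite{BVmerge} is optimal on the CREW PRAM. Finally, the dictionary is
the only part of the algorithm of Theorem~\ref{thm:upper} that takes more
than $O(N)$ memory, and we do not know whether this can be avoided.

\end{document}
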